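# A Majority Threshold for Statistical Query Learning under Repeated, Separable Open Set Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Open Set Label Shift (OSLS) when it occurs repeatedly. After $k$ labeled classes, $T$ new classes arrive one at a time, each in an unlabeled batch where the older classes have arbitrary unknown prevalences. We assume that each class is separated from its predecessors by a concept from a known family, and that earlier batches remain accessible. We show that efficient statistical query (SQ) learning has a sharp threshold at arrival prevalence $1/2$. If each new class makes up at least half of its first batch, then any distribution-free SQ learner for the concepts yields, with polynomial overhead, a learner for all the classes and their prevalences. The key step essentially squares the accumulated error without using any new labels. For every fixed prevalence below $1/2$, no SQ algorithm of polynomial complexity exists, even when the prevalences are known and the classes are linearly separable with inverse-polynomial margin. The threshold is computational: on both sides, a sample size polynomial in the VC dimension and the number of classes suffices.

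## 1 Introduction

Consider a hospital that trains a diagnostic classifier once and then runs it for years without collecting labels. A new disease appears, and the system learns to recognize it by comparing current patients with the labeled ones. Later a second disease appears. This time one of the classes used in the comparison is itself an estimate, and its errors pass into the next estimate. How long can this continue?

Garg, Balakrishnan and Lipton [1] formalized a single arrival as Open Set Label Shift (OSLS). They gave conditions for identifiability, reduced the problem to Positive-Unlabeled (PU) learning, and identified the accumulation of errors across classes as the main weakness of that reduction. With repeated arrivals, errors also compound over time. A guarantee that loses a factor $\Gamma$ per arrival loses $\Gamma^T$ after $T$ arrivals.

In this work, we determine which arrival prevalences allow an efficient learner to prevent this. We assume separable classes and measure efficiency in the statistical query (SQ) model [2]. The answer is a majority rule: *polynomial complexity can be guaranteed if each new class makes up at least half of the batch in which it first appears, and no smaller constant suffices.* The novel prevalences in the main experiments of [1] range from $0.22$ to $0.64$, so they fall on both sides of this threshold.

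First, we show that there is no statistical obstacle. For separating concepts of finite VC dimension, polynomially many samples suffice at any constant prevalence (Section 4).

Next, we give a black-box reduction to supervised SQ learning (Sections 5 and 6). After each arrival, a repair step turns an error of size $\eta$ into one of order $\eta^2$. The learner therefore returns to the same accuracy after every arrival. At prevalence $1/2$ or more, the total overhead is polynomial.

Finally, we prove an SQ lower bound for every fixed prevalence $\beta<1/2$ (Section 7). It holds for linearly separable classes with dimension and inverse margin at most $s$, and with all prevalences known. For these problems our algorithm handles $O(\log s)$ arrivals in polynomial time. In contrast, polylogarithmically many arrivals defeat any fixed polynomial budget, and $s^{o(1)}$ arrivals can force SQ complexity $s^{(\log s)^{1/3-o(1)}}$.

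## 2 Related Work

**Open set label shift.** The reduction of one novel class to $k$ PU problems appears in [3] and [1]. Liu et al. [4] treat one arrival with overlapping classes under a density ratio model. Online label shift [5, 6] tracks changing prevalences of a fixed set of classes, and Qian et al. [7] allow an unseen class. These works do not give guarantees for a long sequence of arrivals in which discovered classes serve as the known classes of later steps.

**Unknown mixtures.** Decontamination [8] and latent label shift [9] recover classes from several mixtures with unknown weights. Their guarantees concern identifiability and consistency, and do not give polynomial running time. For a known, well-conditioned confusion matrix, linear classifiers with a margin can be learned efficiently [10]. Our positive result has to learn the matrix as well.

**SQ lower bounds.** The closest hardness result is due to Diakonikolas, Ma, Ren and Tzamos [11]. They show that multiclass linear classification under random label noise is SQ-hard. Their noise matrix is singular, with one row equal to a convex combination of the others. That construction is unavailable here, because our mixing matrices are triangular with a diagonal bounded away from zero. We use the hidden direction method of [12]. From [13, 14] we take the idea of interleaving Gaussian combs that a low-degree polynomial separates except in the tails. Our new ingredient is a schedule of arrivals that cancels the information carried by those tails, at any prevalence below $1/2$.

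**Other related work.** Simulating statistical queries from PU data is due to Denis [15]. Estimating a proportion by a minimal ratio follows [16, 17]. Our boosting lemma combines SQ boosting [18] with the weights of [19]. The matrix update in the repair step is the classical Newton–Schulz iteration. What is new is that its residual can be measured to second order without labels.

## 3 Repeated Open Set Label Shift

**Notation.** For a matrix, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. For a signed measure $\mu$, we write $\mu|_S$ for its restriction to $S$, and $\|\mu\|=\sup_{|\phi|\le1}\int\phi\,d\mu$. Logarithms are natural, and running time counts real arithmetic operations.

**Definition 1 (Repeated OSLS).** There are $n=k+T$ classes with class-conditional distributions $P_1,\dots,P_n$ on $\mathcal X$. Batch $t$ has distribution

$$M_t=\sum_{j\le t}A_{tj}P_j,$$

where each row of the unknown lower triangular matrix $A$ is a probability vector. The first $k\ge1$ batches are the labeled source data, so $M_t=P_t$ for $t\le k$. We call $A_{tt}$ the *arrival prevalence* of class $t$.

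The instance is *separable* by a family $\mathcal C$ of sets if, for every $t\ge2$, some $C_t\in\mathcal C$ has $P_t(C_t)=1$ and $P_j(C_t)=0$ for all $j<t$.

This imposes the separability condition of [1] at each arrival, and also among the source classes. The learner has access to all batches. It must output an *$\varepsilon$-accurate* classifier $f$, meaning that $P_j(f\ne j)\le\varepsilon$ for every $j$. Such a classifier also estimates every label marginal, since $\sum_j|M_t(f=j)-A_{tj}|\le2\varepsilon$.

A *statistical query* names a batch $t$ and a function $\phi:\mathcal X\to[-1,1]$. It returns $\int\phi\,dM_t$ up to an additive tolerance. An algorithm has polynomial SQ complexity if its number of queries and its inverse tolerance are polynomial. It can then be simulated with polynomially many samples.

**Definition 2 (Base learner).** A $(B,\tau)$-learner for $\mathcal C$, with $\tau\le1$, is a supervised algorithm that uses statistical queries of tolerance $\tau$. For every input distribution and every labeling by a set in $\mathcal C$, it finds a hypothesis of error at most $1/4$ in time $B$. Its queries and its hypothesis can be evaluated in time $B$.

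Halfspaces with margin $\gamma$ in the unit ball of $\mathbb R^d$ have such a learner with $B,1/\tau\le\mathrm{poly}(d/\gamma)$ [20]. We treat the learner as deterministic. A randomized learner with small failure probability needs only an additional union bound.

## 4 Identifiability of Repeated OSLS

When computation is free, errors need not compound. The proof is in Appendix A.

**Proposition 1.** *Suppose that the instance is separable by a family of VC dimension $d$ and that all arrival prevalences are at least $\beta>0$. Then $O\big(n^2(d+\log(n/\delta))/(\beta^4\varepsilon^2)\big)$ samples per batch suffice to find an $\varepsilon$-accurate classifier with probability $1-\delta$.*

The estimator searches for a concept that avoids all earlier batches and covers as much of the new batch as possible. A base learner does not solve this optimization problem.

## 5 Reduction of One Arrival to PU Problems

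To use a base learner, we simulate access to the individual classes. Suppose that $t$ classes have arrived, and restrict $A$ to them. A $t\times t$ matrix $\Lambda$ whose rows sum to one defines signed measures

$$\widehat P_j=\sum_i\Lambda_{ji}M_i=P_j+\sum_cE_{jc}P_c,\qquad E=\Lambda A-I. \tag{1}$$

We call $\Lambda$ an *$\eta$-demixer* if $\|E\|\le\eta$. Training on the $\widehat P_j$ gives a partition of $\mathcal X$ into cells $X_j$. The cell $X_j$ contains all but $O(\eta)$ of class $j$. In this section and the next, $O(\cdot)$ hides polynomial factors.

When a new batch arrives, its restriction to $X_c$ is nearly a mixture of class $c$ and the new class. This is a separable PU problem, and its mixture proportion is the prevalence of class $c$. Subtracting the old classes with the estimated prevalences extends $\Lambda$ by one row. We call this step **Discover**. It is the $k$-PU reduction, carried out within the cells.

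Repeating it raises two difficulties. The first is the size of $\Lambda\approx A^{-1}$. Let $\kappa_t$ be the largest $\ell_1$ norm among the first $t$ rows of $A^{-1}$. Suppose that all arrival prevalences are at least $\beta$, where $\beta\le1/2$. Forward substitution gives $\kappa_t\le\frac1\beta+\frac{1-\beta}{\beta}\kappa_{t-1}$. Since $\kappa_k=1$,

$$\|A^{-1}\|\le\Big(1+\frac T\beta\Big)\Big(\frac{1-\beta}{\beta}\Big)^T. \tag{2}$$

At $\beta=1/2$ this is only $2T+1$.

The second difficulty remains even when $A$ is well conditioned. Errors in $\Lambda$ corrupt the cells, and the cells corrupt the next row of $\Lambda$. Our guarantee for Discover therefore loses a polynomial factor at each arrival.

## 6 The Discover-and-Repair Framework

**Overview.** We remove the second difficulty by measuring $E$. Restrict (1) to a cell $X_c$ with $c\ne j$:

$$\widehat P_j|_{X_c}=P_j|_{X_c}+E_{jc}P_c|_{X_c}+\sum_{i\ne c}E_{ji}P_i|_{X_c}. \tag{3}$$

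In the last sum, the coefficients and the masses are both $O(\eta)$. So up to an error $O(\eta^2)$, equation (3) describes another separable two-class problem. Its mixture proportion is $E_{jc}$, which may be negative.

**Repair.** Solving these problems gives $\widehat E=E+O(\eta^2)$. We then replace $\Lambda$ by $(I-\widehat E)\Lambda$, which has error $O(\eta^2)$. Once $\eta$ is a sufficiently small inverse polynomial, one repair undoes the loss from one arrival.

> **Algorithm 1: Discover and Repair**
>
> **Input:** query access to $M_1,\dots,M_n$, and a base learner.
>
> 1. Set $\Lambda=I_k$.
> 2. For $t=k+1,\dots,n$:
>    - Compute cells from $\Lambda$, and extend $\Lambda$ to class $t$ (Lemmas 3 and 4).
>    - Recompute the cells, estimate $E$, and set $\Lambda\leftarrow(I-\widehat E)\Lambda$ (Lemma 5).
>
> **Output:** the classifier given by the cells of the final $\Lambda$.

## 7 Analysis of the Majority Threshold

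We state the results informally here. Formal statements and proofs are in Appendices B and C.

**Theorem 1 (Informal).** *If the instance is separable by a family with an efficient base learner, Algorithm 1 finds an $\varepsilon$-accurate classifier with overhead polynomial in $n$, $1/\varepsilon$ and a given bound on $\|A^{-1}\|$. In particular, the overhead is polynomial whenever all arrival prevalences are at least $1/2$.*

Below $1/2$, the bound (2) is exponential. On its own this says little about other algorithms, and Proposition 1 shows that inverting $A$ is unnecessary. The next theorem shows that no SQ method can lower the threshold.

**Theorem 2 (Informal).** *For each fixed $\beta\in(0,1/2)$, repeated OSLS with all new classes arriving at prevalence $\beta$ has superpolynomial SQ complexity. This holds even if $A$ is known and each class is separated from all the others by a halfspace with inverse-polynomial margin.*

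**Idea of the construction.** Each class puts some mass on an easily recognized point of its own. The rest lies in a common region whose structure is secret. Classes arrive in layers. The mass in the common region is negligible for the labeled classes and grows geometrically from layer to layer. In each batch, the visible statistics of the new class are cancelled by those of the previous layer. The old classes have more weight than the new one, which leaves room for growth by a factor close to $(1-\beta)/\beta$.

Near $\beta=1/2$ there is almost no room to spare, so a new class must be almost exactly the opposite of an average of old classes. Yet the classes must remain linearly separable. We reconcile these demands with a random walk on the classes. It has an eigenvalue close to $-1$, and the corresponding $\pm1$-valued eigenfunctions realize every sign pattern on every small set of classes (Lemma 6).

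## 8 Conclusion

For separable classes with an efficient base learner, new classes can be absorbed indefinitely at polynomial cost, provided that each makes up at least half of its first batch. At any smaller constant prevalence, the data can still determine the classes while every SQ algorithm of polynomial complexity fails to find them.

### 8.1 Limitations and Future Work

Our algorithm needs separability and continued access to old batches. We have not optimized its polynomial overhead or evaluated it empirically. The lower bound is a worst-case statement about SQ algorithms, and it is quasi-polynomial. We do not determine the exact complexity at a fixed $\beta<1/2$. It would also be interesting to prove the threshold for all efficient algorithms under a standard cryptographic assumption.

## References

[1] S. Garg, S. Balakrishnan, Z. Lipton. Domain adaptation under open set label shift. NeurIPS, 2022.

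[2] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[3] T. Sanderson, C. Scott. Class proportion estimation with application to multiclass anomaly rejection. AISTATS, 2014.

[4] S. Liu, Y. Liu, Q. Tian, P. Li, J. Qin. Semiparametric learning from open-set label shift data. arXiv:2509.14522.

[5] R. Wu, C. Guo, Y. Su, K. Weinberger. Online adaptation to label distribution shift. NeurIPS, 2021.

[6] D. Baby et al. Online label shift: optimal dynamic regret meets practical algorithms. NeurIPS, 2023.

[7] Y.-Y. Qian et al. Handling new class in online label shift. ICDM, 2023.

[8] J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. JMLR, 2019.

[9] M. Roberts, P. Mani, S. Garg, Z. Lipton. Unsupervised learning under latent label shift. NeurIPS, 2022.

[10] U. Louche, L. Ralaivola. Unconfused ultraconservative multiclass algorithms. Machine Learning, 2015.

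[11] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

[12] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[13] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.

[14] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.

[15] F. Denis. PAC learning from positive statistical queries. ALT, 1998.

[16] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR, 2010.

[17] S. Garg, Y. Wu, A. Smola, S. Balakrishnan, Z. Lipton. Mixture proportion estimation and PU learning: a modern approach. NeurIPS, 2021.

[18] J. Aslam, S. Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. Information and Computation, 1998.

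[19] C. Domingo, O. Watanabe. MadaBoost: a modification of AdaBoost. COLT, 2000.

[20] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

## A Proof of Proposition 1

Put $\alpha=\beta^2\varepsilon/(3n)$. By the VC inequality, with probability $1-\delta$, the empirical mass of every concept in every batch is within $\alpha$ of its true mass.

Set $\widehat C_1=\mathcal X$. For $t\ge2$, consider the concepts that contain no sample from an earlier batch. Let $\widehat C_t$ be one of largest empirical mass in batch $t$. For $j<t$,

$$P_j(\widehat C_t)\le M_j(\widehat C_t)/\beta\le\alpha/\beta.$$

The true concept $C_t$ is almost surely a candidate, so

$$A_{tt}-2\alpha\le M_t(\widehat C_t)\le A_{tt}P_t(\widehat C_t)+\alpha/\beta.$$

Hence $P_t(\widehat C_t)\ge1-3\alpha/\beta^2$. Predict the largest $t$ with $x\in\widehat C_t$. The error on each class is at most $3n\alpha/\beta^2=\varepsilon$. ∎

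## B Formal Statement and Proof of Theorem 1

**Theorem 3.** *Suppose that the instance is separable by $\mathcal C$, that $\mathcal C$ has a $(B,\tau)$-learner, and that a bound $\kappa\ge\|A^{-1}\|$ is given. Algorithm 1 outputs an $\varepsilon$-accurate classifier. Its running time, number of queries and inverse tolerance are $\mathrm{poly}(n,\kappa,B,1/\tau,1/\varepsilon)$, as are the evaluation times of its queries and its output. If all arrival prevalences are at least $1/2$, one may take $\kappa=2T+1$.*

### B.1 Two-class subroutines

Call two nonnegative measures *separated* if a specified one is carried by a set in $\mathcal C$ and the other by its complement. Nonnegative multiples of restrictions of two distinct classes are separated.

**Lemma 1.** *Let $\mu,\nu$ be separated measures of mass at most $2$. Suppose that their integrals of $[-1,1]$-valued functions are available to within $\zeta$. In time $\mathrm{poly}(B,1/\zeta)$ we can find a set $H$ with $\mu(H^c)+\nu(H)\le6\zeta/\tau$.*

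*Proof.* Label $\mu$ by $y=1$ and $\nu$ by $y=-1$, and let $\mathsf m$ be the resulting measure on pairs $(x,y)$. Put $w(a)=\min(1,e^{-a})$ and $\Phi(a)=\int_a^\infty w$. Start with $F=0$.

In each round, estimate $W=\int w(yF(x))\,d\mathsf m$ by $\widehat W$, with error at most $2\zeta$. If $\widehat W\le4\zeta/\tau$, output $H=\{F\ge0\}$. Misclassified points have weight one, so the error is at most $W\le6\zeta/\tau$.

Otherwise $W\ge2\zeta$. Run the base learner on the distribution $w(yF)\,d\mathsf m/W$. Answer each query by estimating its unnormalized integral and dividing by $\widehat W$. The error is at most $4\zeta/\widehat W\le\tau$. We obtain a $\pm1$-valued hypothesis $f$ with $\int yf\,w(yF)\,d\mathsf m\ge W/2$. Replace $F$ by $F+f/4$.

We have $\Phi''\le w$ almost everywhere, and $w(a+b)\le2w(a)$ for $|b|\le1/4$. For such $b$,

$$\Phi(a+b)\le\Phi(a)-bw(a)+b^2w(a).$$

So $\int\Phi(yF)\,d\mathsf m$ falls by at least $W/16\ge\zeta/8$. It starts at no more than $4$ and stays nonnegative. Thus there are at most $32/\zeta$ updates. ∎

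**Lemma 2.** *Let $\mu,\nu$ be separated measures of mass at most $2$, with $\mu(\mathcal X)\ge1/2$. Let $\sigma=a\mu+\nu$ for an unknown $a\in[-1,1]$. Given integrals against $\mu$ and $\sigma$ to within $\zeta\le\tau/200$, we can estimate $a$ to within $104\zeta/\tau$ in time $\mathrm{poly}(B,1/\zeta)$.*

*Proof.* For each $a'$ in a grid of mesh $\zeta$ in $[-1,1]$, run Lemma 1 with accuracy $4\zeta$, using $\sigma-a'\mu$ in place of $\nu$. Enforce the time bounds of that lemma on every run. Among the returned sets $H$ with estimated mass $\widehat\mu(H)\ge1/4$, output the least ratio $\widehat\sigma(H)/\widehat\mu(H)$.

For each such set,

$$\frac{\widehat\sigma(H)}{\widehat\mu(H)}-a=\frac{\nu(H)+e}{\widehat\mu(H)}\quad\text{with }|e|\le2\zeta.$$

This is always at least $-8\zeta$. For the grid point nearest to $a$, the simulated answers are valid, so $\mu(H^c)+\nu(H)\le24\zeta/\tau$. That set has $\widehat\mu(H)\ge1/4$, and its ratio is at most $a+104\zeta/\tau$. ∎

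### B.2 Discover and Repair

From here on, $O(\cdot)$ in this appendix hides absolute constants. Put $\Gamma=C_0\kappa n^2/\tau^2$ for a large absolute constant $C_0$.

Since $A$ is triangular, $A_{tt}\ge1/\kappa$, and each leading submatrix has an inverse of norm at most $\kappa$. An $\eta$-demixer with $\eta\le1$ therefore satisfies $\|\Lambda\|\le2\kappa$. An integral against $\widehat P_j$ can be computed to within $\zeta$ by at most $n$ queries of tolerance $\zeta/(2\kappa)$. Note also that the rows of $E$ sum to zero.

**Lemma 3 (Cells).** *From an $\eta$-demixer with $\eta\le1$ we can compute a partition into cells $X_j$ such that $P_j(X_j^c)\le\eta':=12n\eta/\tau$ for every $j$.*

*Proof.* We have $\|\widehat P_j-P_j\|\le\eta$. Apply Lemma 1 to each pair of classes with $\zeta=2\eta$. Assign $x$ to the class that wins all its pairwise comparisons, or to class $1$ if there is none. A union bound gives the claim. ∎

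**Lemma 4 (Discover).** *From an $\eta$-demixer for $t-1$ classes with $\eta\le1/\Gamma$, we can compute a $\Gamma\eta$-demixer for $t$ classes.*

*Proof.* Compute the cells. For $c<t$, take

$$\mu=P_c|_{X_c},\qquad \nu=A_{tt}P_t|_{X_c},\qquad a=A_{tc}.$$

Then $\|\widehat P_c|_{X_c}-\mu\|\le\eta$ and $\|M_t|_{X_c}-a\mu-\nu\|\le\eta'$. Lemma 2 with $\zeta=2\eta'$ gives $\widehat a_c=A_{tc}+O(n\eta/\tau^2)$.

Put $\widehat a_t=1-\sum_{c<t}\widehat a_c$. This is within $O(n^2\eta/\tau^2)\le1/(2\kappa)$ of $A_{tt}$, so $\widehat a_t\ge1/(2\kappa)$. Define the new row of $\Lambda$ by

$$\widehat P_t=\Big(M_t-\sum_{c<t}\widehat a_c\widehat P_c\Big)\Big/\widehat a_t.$$

The row sums to one, and

$$\widehat a_t(\widehat P_t-P_t)=\sum_{c\le t}(A_{tc}-\widehat a_c)P_c-\sum_{c<t}\widehat a_c(\widehat P_c-P_c).$$

Expanded in the $P_i$, the right side has coefficients of $\ell_1$ norm $O(n^2\eta/\tau^2)$. Dividing by $\widehat a_t$ proves the claim. ∎

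**Lemma 5 (Repair).** *From an $\eta$-demixer with $\eta\le1/\Gamma$, we can compute a $\Gamma\eta^2$-demixer for the same classes.*

*Proof.* Compute the cells. For $j\ne c$, take

$$\mu=(1+E_{cc})P_c|_{X_c},\qquad\nu=P_j|_{X_c},\qquad a=\frac{E_{jc}}{1+E_{cc}}.$$

By (1),

$$\widehat P_c|_{X_c}-\mu=\sum_{i\ne c}E_{ci}P_i|_{X_c},\qquad \widehat P_j|_{X_c}-a\mu-\nu=\sum_{i\ne c}E_{ji}P_i|_{X_c}.$$

Both sums have norm at most $\eta\eta'$. Apply Lemma 2 with $\zeta=2\eta\eta'$, and call its output $\widehat E_{jc}$. Since $|a-E_{jc}|\le2\eta^2$, we get $\widehat E_{jc}=E_{jc}+O(n\eta^2/\tau^2)$.

Set $\widehat E_{jj}=-\sum_{c\ne j}\widehat E_{jc}$. Then $\|\widehat E-E\|=O(n^2\eta^2/\tau^2)\le\eta$. The rows of $(I-\widehat E)\Lambda$ sum to one, and

$$\|(I-\widehat E)\Lambda A-I\|=\|E-\widehat E-\widehat EE\|\le\|E-\widehat E\|+2\eta^2\le\Gamma\eta^2.\qquad∎$$

*Proof of Theorem 3.* Let $\eta_0=\min\{\Gamma^{-3},\varepsilon\tau/(12n)\}$. The matrix $I_k$ is an $\eta_0$-demixer. At each arrival, Discover raises the error bound to $\Gamma\eta_0\le1/\Gamma$. Repair then lowers it to $\Gamma^3\eta_0^2\le\eta_0$. By Lemma 3, the final cells are $\varepsilon$-accurate.

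There are $O(n^3)$ calls to the two-class subroutines, each with $\zeta\ge\eta_0^2$. Only the matrix $\Lambda$ passes from one step to the next, so evaluation times do not compound. The last assertion follows from (2). ∎

## C Formal Statement and Proof of Theorem 2

**Theorem 4.** *For each $\beta\in(0,1/2)$ there are constants $h_0,C$ with the following property. Let $h\ge h_0$ be an integer and let $\log s\ge2h^3\log^4h$. There is a fixed matrix $A$ with $n\le(\log s)^{Ch^2}$ classes and $A_{tt}=\beta$ for all $t>k$, and a random instance with this matrix, such that:*

1. *The inputs lie in the unit ball of $\mathbb R^d$, with $d\le s$. For each class $j$, some unit vector $w_j$ satisfies $\langle w_j,x\rangle\ge1/s$ almost surely on class $j$, and $\langle w_j,x\rangle\le-1/s$ almost surely on every other class.*
2. *Consider any algorithm, which may know $A$, that makes at most $s^{h/100}$ queries of tolerance at least $s^{-h/100}$. There are valid answers and a class $j>k$ for which its output satisfies $\mathbb E\,P_j(f=j)\le1/\log s$.*

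A large constant $h$ defeats any fixed polynomial, using polylogarithmically many classes. The largest permitted $h$ gives the bound $s^{(\log s)^{1/3-o(1)}}$ with $n=s^{o(1)}$.

**Parameters.** Fix $\lambda_0\in(\frac\beta{1-\beta},1)$ and put $r_0=\lambda_0(1-\beta)/\beta>1$. Let $u=\frac12\log s$, and let $q$ be the least even integer with $r_0^{q-1}\ge e^{hu}$. Set

$$N=\Big\lceil\frac{h(h+1)}{1-\lambda_0}\Big\rceil,\qquad n=q^N,\qquad\Omega=\sqrt{hu},$$

$$z_0=2+\sqrt{8\log n},\qquad m=\lceil4\Omega^2\rceil,\qquad K=\lceil e^u\rceil.$$

Let $D$ be the least integer with $D\ge12\Omega z_0$ and $D\equiv2\pmod4$.

Asymptotic notation refers to $h\to\infty$, uniformly over $u\ge h^3\log^4h$, with constants depending on $\beta$. In this range $h^3\log^3u=o(u)$, so

$$q=\Theta(hu),\qquad\log n=O(h^2\log u)=o(\Omega),\qquad\Omega=o(u),\qquad D\log m=o(u). \tag{4}$$

All inequalities below are asserted for sufficiently large $h_0$.

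### C.1 The schedule of arrivals

Index the classes by $V=\mathbb Z_q^N$. The *layer* $\ell(y)\in\{0,\dots,q-1\}$ of $y\in V$ is the sum of its coordinates modulo $q$. Layer $0$ consists of the labeled source classes. The other classes arrive in order of layer.

For $t\in V$ with $\ell(t)\ge1$, define a distribution $\pi_t$ on the previous layer. Choose a uniformly random set $U$ of $h+1$ coordinates of $t$. Redraw them uniformly, subject to the new layer being $\ell(t)-1$. The batches are

$$M_t=\beta P_t+(1-\beta)\sum_j\pi_t(j)P_j. \tag{5}$$

Let $\lambda$ be the probability that $U$ misses a fixed set of $h$ coordinates. Then $\lambda\ge1-h(h+1)/N\ge\lambda_0$.

**Lemma 6.** *For each $I\subseteq V$ with $|I|\le h$, there is a function $a_I:V\to[0,2]$ that vanishes on $I$, is at least $2/n$ off $I$, and satisfies*

$$\lambda a_I(t)+\sum_j\pi_t(j)a_I(j)=1+\lambda\qquad\text{whenever }\ell(t)\ge1. \tag{6}$$

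*One may take $a_\emptyset\equiv1$.*

*Proof.* The claim about $a_\emptyset$ is immediate. Fix a nonempty $I$ and a class $j_0\notin I$.

Choose a set $J$ of exactly $h$ coordinates on which the points of $I\cup\{j_0\}$ have distinct projections. To find it, repeatedly add a coordinate that increases the number of distinct projections, and then pad the set.

For each $i\in J$, partition $\mathbb Z_q$ into pairs so that the distinct values these points take in coordinate $i$ lie in distinct pairs. This is possible because $q$ is even and $q\ge2h+2$. Let $c_i(\cdot)$ name the pair containing a value. Let $\sigma_i$ equal $1$ on one member of each pair and $-1$ on the other. For a $\pm1$-valued table $\vartheta$, define

$$\varphi(y)=\vartheta\big((c_i(y_i))_{i\in J}\big)\prod_{i\in J}\sigma_i(y_i),\qquad\psi(y)=(-1)^{\ell(y)}\varphi(y).$$

The points of $I\cup\{j_0\}$ use different entries of the table. We can therefore choose $\vartheta$ so that $\psi=-1$ on $I$ and $\psi(j_0)=1$.

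Now draw from $\pi_t$. If $U$ misses $J$, the value of $\varphi$ is unchanged. Otherwise the redrawn coordinates in $J$ are independent and uniform, because $U$ also contains a coordinate outside $J$. The function $\varphi$ sums to zero over each single coordinate in $J$, so its conditional mean is then zero. The layer drops by one, and hence

$$\sum_j\pi_t(j)\psi(j)=-\lambda\psi(t).$$

Thus $1+\psi$ satisfies (6), vanishes on $I$, and equals $2$ at $j_0$. Let $a_I$ be the average of these functions over $j_0\notin I$. ∎

**Lemma 7.** *For each $j\in V$ there is a random vector $R=(R_i)_{i\in V}$ with $R_j=0$ and $R_i\in\{n^{-2},\,n^{-2}+n^3\}$ for $i\ne j$, such that $\mathbb E\prod_{i\in I}R_i=a_I(j)$ whenever $|I|\le h$.*

*Proof.* If $j\in I$, both sides vanish. In the rest of the proof, all sets are subsets of $V\setminus\{j\}$ of size at most $h$. Put

$$b_I=\sum_{J\subseteq I}(-n^{-2})^{|I\setminus J|}a_J(j).$$

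Then $b_\emptyset=1$ and $|b_I-a_I(j)|\le2((1+n^{-2})^h-1)\le1/n$. So $b_I\in[1/n,3]$. Define

$$p(F)=\sum_{I\supseteq F}(-1)^{|I\setminus F|}\,b_I\,n^{-3|I|}.$$

These numbers are nonnegative, because

$$n^{3|F|}p(F)\ge1/n-3\big((1+n^{-3})^n-1\big)\ge0.$$

Möbius inversion gives $\sum_{F\supseteq I}p(F)=b_In^{-3|I|}$. In particular, $p$ is a probability distribution.

Draw $F\sim p$ and set $R_i=n^{-2}+n^3\mathbf 1[i\in F]$ for $i\ne j$. Then $\mathbb E\prod_{i\in I}(R_i-n^{-2})=b_I$. Inverting the definition of $b_I$ gives the claim. ∎

### C.2 One-dimensional densities

Let $Z$ be a standard normal variable. We build densities that are almost affine in a parameter $R$ after smoothing. Their support at $R=0$ is nevertheless disjoint from their support at the other values.

**Lemma 8.** *For each $R\in\{0\}\cup[n^{-2},2n^3]$ there is a probability density $L_R$ with respect to $N(0,1)$ such that the following hold. Define $\Delta=L_0-1$ and $H_R=L_R-1-(1-R)\Delta$.*

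1. *$L_0$ is supported on $\{|z|\le z_0,\ \cos2\Omega z\ge1/2\}$. For $R>0$, $L_R$ is supported on $\{\cos2\Omega z\le-1/2\}$.*
2. *$L_R$, $(1-R)\Delta$ and $H_R$ are bounded by $n^4$ in absolute value.*
3. *$|\mathbb EH_R(x+\sigma Z)|\le e^{-\Omega^2/5}$ for all $x\in\mathbb R$ and $\sigma^2\ge1/2$.*

*Proof.* For $f(z)=\int e^{i\xi z}d\widehat f(\xi)$, let $\|f\|_*$ be the total variation of $\widehat f$. This norm is submultiplicative and dominates the supremum norm. Call $f$ *high-pass* if $\widehat f$ vanishes on $(-\Omega,\Omega)$. In that case

$$|\mathbb Ef(x+\sigma Z)|\le\|f\|_*\,e^{-\sigma^2\Omega^2/2}. \tag{7}$$

*Combs and cutoff.* Fix a smooth, nonnegative, $2\pi$-periodic function $b$ of mean one, supported where $\cos\ge1/2$. Put $b^+(z)=b(2\Omega z)$ and $b^-(z)=b(2\Omega z+\pi)$. Both have norm $O(1)$, constant term one, and frequencies in $2\Omega\mathbb Z$.

Let $p=\lceil4\log n\rceil$. Let $\chi$ be the indicator of $[-z_0+1,z_0-1]$ convolved with $p$ copies of the uniform distribution on $[-1/p,1/p]$. Then $0\le\chi\le1$. Also $\chi=1$ for $|z|\le z_0-2$ and $\chi=0$ for $|z|\ge z_0$, so $\mathbb E\chi(Z)\ge1-2n^{-4}$. The Fourier density of $\chi$ is bounded in absolute value by

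$$\min\{z_0,\ |\xi|^{-1}(p/|\xi|)^p\}.$$

Hence $\|\chi\|_*=O(\log^2n)$. Since $\Omega\ge ep$ by (4), the Fourier mass of $\chi$ on $|\xi|\ge\Omega$ is at most $n^{-4}$.

*The case $R=0$.* Let $f=\chi b^+$, and let $f_0$ be the part of $f$ with frequencies in $(-\Omega,\Omega)$. Every contribution to $f_0-\chi$ comes from a frequency $|\xi|\ge\Omega$ of $\chi$. Therefore $\|f_0-\chi\|_*=O(n^{-4})$. Applying (7) to $f-f_0$ gives

$$c:=\mathbb Ef(Z)=1+O(n^{-4}).$$

Set $L_0=f/c$. Note that $H_0=0$.

*The case $R>0$.* Put

$$U_R=R+(1-R)f_0/c=R(1-\chi)+\chi+O\big((1+R)n^{-4}\big).$$

The main term is at least $\min(R,1)$, so $U_R\ge0$ throughout the allowed range of $R$. The function

$$\widetilde H=U_Rb^--R-(1-R)L_0=U_R(b^--1)-(1-R)(f-f_0)/c$$

is high-pass, because $U_R$ has frequencies in $(-\Omega,\Omega)$. Its norm is $O(n^3\log^2n)$. By (7), $\theta=\mathbb E\widetilde H(Z)$ satisfies $|\theta|\le n^4e^{-\Omega^2/2}$.

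Set $L_R=U_Rb^-/(1+\theta)$. This is a probability density, and $H_R=\widetilde H-\theta L_R$.

Property 1 holds by construction. The functions in property 2 are $O(n^3)$. By (7), the expectation in property 3 is at most $n^8e^{-\Omega^2/4}\le e^{-\Omega^2/5}$ in absolute value. ∎

### C.3 The class-conditional distributions

Let $g=(g_{i,\iota})_{i\in V,\,\iota\in[K]}$ consist of $nK$ blocks in $\mathbb R^m$. Under the reference law $\mathcal N$, the blocks are independent standard Gaussians.

The *secret* consists of a uniform index $\iota_i\in[K]$ and a uniform unit vector $v_i\in\mathbb R^m$ for each $i\in V$, all independent. Put $z_i=\langle v_i,g_{i,\iota_i}\rangle$. Let $G_j$ have density

$$\frac{dG_j}{d\mathcal N}=\mathbb E_R\prod_{i\in V}L_{R_i}(z_i), \tag{8}$$

where $R$ is the vector from Lemma 7 for class $j$.

Let $\mathcal B$ be the event that every block has squared norm at most $16m$. A standard Gaussian block violates this with probability at most $2^{m/2}e^{-4m}\le e^{-3m}$. Under $G_j$, each block has density at most $n^4$ relative to the Gaussian. Thus

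$$G_j(\mathcal B^c)\le n^5Ke^{-3m}\le e^{-hu}. \tag{9}$$

Let $x(g)$ list the tensors $g_{i,\iota}^{\otimes a}$ for all $i,\iota$ and $0\le a\le D$, divided by $S=\sqrt{nK(D+1)}\,(16m)^{D/2}$. On $\mathcal B$, this vector has norm at most one. Append $n$ further coordinates, with basis vectors $(e_j)_{j\in V}$, on which $x(g)$ vanishes.

Put

$$r=\lambda(1-\beta)/\beta\ge r_0,\qquad\mu_\ell=r^{\ell-(q-1)}.$$

Then $\mu_0\le e^{-hu}$ and $\mu_{q-1}=1$. To sample from $P_j$, output $x(g)$ with $g\sim G_j(\cdot\mid\mathcal B)$ with probability $\mu_{\ell(j)}$. Otherwise output $e_j$.

*Proof of Theorem 4, part 1.* By (4), $n\le(\log s)^{Ch^2}$, and the dimension is at most $n+nK(D+1)m^D=e^{(1+o(1))u}\le s$.

Let $W$ be the degree-$D$ Taylor polynomial of $\cos2\Omega z$ at zero. Since $D\equiv2\pmod4$, we have $W(z)\le\cos2\Omega z$ for every real $z$. For $|z|\le z_0$, the difference is at most

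$$\frac{(2\Omega z_0)^{D+2}}{(D+2)!}\le(e/6)^{D+2}\le\frac14.$$

By Lemmas 7 and 8, $W(z_j)\ge1/4$ under $G_j$, and $W(z_j)\le-1/2$ under $G_i$ for $i\ne j$.

The coefficients of $W$ have absolute sum at most $e^{2\Omega}$. So $W(z_j)=S\langle w,x(g)\rangle$ for a vector $w$ of norm at most $e^{2\Omega}$. Add $e_j-\sum_{i\ne j}e_i$ to $w$ and normalize. The resulting inverse margin is at most $4S(e^{2\Omega}+\sqrt n)\le s$. ∎

### C.4 The batches hide the secret

Inner products below are in $L^2(\mathcal N)$. For a function $Y$ of the secret, write $|Y|_2=(\mathbb EY^2)^{1/2}$. Put

$$\rho=n^4/\sqrt K,\qquad\rho'=2e^{-hu/10}.$$

By (4), $n\rho\le e^{-u/3}$.

**Lemma 9.** *Fix a function $\phi(g)$ with $|\phi|\le1$, a set $I\subseteq V$, and values $R_i$ allowed in Lemma 8. For $i\in I$, let $f_i$ be either $(1-R_i)\Delta$ or $H_{R_i}$. If the second choice is made $a$ times, then*

$$\Big|\Big\langle\phi,\prod_{i\in I}f_i(z_i)\Big\rangle\Big|_2\le\rho^{|I|}(\rho')^a.$$

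*Proof.* On functions of the $K$ blocks belonging to $i$, define the positive operator

$$\mathcal S_i=\mathbb E_{\iota_i,v_i}[f_i(z_i)\otimes f_i(z_i)].$$

For $i\notin I$, let $\mathcal S_i$ be the projection onto constants. The parts of the secret are independent, so the square of the left side is

$$\Big\langle\phi,\Big(\bigotimes_i\mathcal S_i\Big)\phi\Big\rangle\le\prod_{i\in I}\|\mathcal S_i\|_{\rm op}.$$

Each $f_i$ has Gaussian mean zero. Hence $\mathcal S_i$ is the average of $K$ operators with orthogonal ranges, one for each block. Each is a copy of $\mathcal S'=\mathbb E_v[f_i(\langle v,\cdot\rangle)\otimes f_i(\langle v,\cdot\rangle)]$. Therefore

$$\|\mathcal S_i\|_{\rm op}=\|\mathcal S'\|_{\rm op}/K\le\rho^2.$$

Now suppose that $f_i=H_{R_i}$. The squared Hilbert–Schmidt norm of $\mathcal S'$ is

$$\mathbb E_{v,v'}\big(\mathbb E_{y\sim N(0,I_m)}[f_i(\langle v,y\rangle)f_i(\langle v',y\rangle)]\big)^2.$$

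If $|\langle v,v'\rangle|\le1/2$, condition on $\langle v,y\rangle$ and apply Lemma 8. The inner expectation is then at most $n^4e^{-\Omega^2/5}$ in absolute value. The complementary event has probability at most $2e^{-m/8}$, by the standard bound on spherical caps. So the display is at most $3n^{16}e^{-2\Omega^2/5}$. This gives $\|\mathcal S_i\|_{\rm op}\le(\rho\rho')^2$. ∎

Consider a batch $t$ with $\ell(t)\ge1$, and set aside the points $e_j$. By (5) and the choice of $r$, the remaining masses of class $t$ and of the previous layer are in the ratio $\lambda:1$. Before conditioning the components on $\mathcal B$, their normalized mixture is

$$\overline G_t=\frac{\lambda G_t+\sum_j\pi_t(j)G_j}{1+\lambda}.$$

**Lemma 10.** *For every fixed $\phi(g)$ with $|\phi|\le1$, every $t$ with $\ell(t)\ge1$, and every $j\in V$,*

$$|\mathbb E_{\overline G_t}\phi-\mathbb E_{\mathcal N}\phi|_2\le4e^{-hu/10},\qquad|\mathbb E_{G_j}\phi-\mathbb E_{\mathcal N}\phi|_2\le4e^{-u/3}.$$

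*Proof.* Both densities have the form

$$\mathbb E_R\prod_i\big(1+(1-R_i)\Delta(z_i)+H_{R_i}(z_i)\big),$$

where the law of $R$ does not depend on the secret. Expand the product, and apply Lemma 9 and the triangle inequality. The nonconstant terms contribute at most $(1+2\rho)^n-1\le4n\rho$. This proves the second bound.

For $\overline G_t$, Lemma 7 and (6) give $\mathbb E\prod_{i\in I}R_i=1$ whenever $|I|\le h$. Consequently,

$$\mathbb E\prod_{i\in I}(1-R_i)=0\qquad\text{for }1\le|I|\le h.$$

So the terms with no factor $H$ and between $1$ and $h$ factors $\Delta$ cancel exactly. The other nonconstant terms with no factor $H$ contribute at most $\sum_{a>h}(n\rho)^a\le2e^{-hu/3}$. The terms with a factor $H$ contribute at most $n\rho\rho'(1+2\rho)^n\le\rho'$. Adding these proves the first bound. ∎

*Proof of Theorem 4, part 2.* We regard a query also as a function of $g$, by composing it with $x(g)$ on $\mathcal B$ and setting it to zero elsewhere. Define *reference answers* that do not depend on the secret:

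- For a source class $j$, answer $\phi(e_j)$.
- For a later batch, include the exact contribution of the points $e_j$, and use $\mathbb E_{\mathcal N}\phi$ for the remaining mass.

Let $\tau_*=s^{-h/100}=e^{-hu/50}$. The source answers are always valid, because their error is at most $2\mu_0\le\tau_*$. For later batches, conditioning on $\mathcal B$ changes an expectation by at most $2e^{-hu}\le\tau_*/2$, by (9). By Lemma 10 and Markov's inequality, the reference answer to a fixed query is invalid with probability at most $64e^{-hu/5}/\tau_*^2$.

Fix the algorithm's randomness and run it on the reference answers. This determines at most $1/\tau_*$ queries and an output $f_*$, all independent of the secret. All these answers are valid except with probability

$$64e^{-hu/5}/\tau_*^3\le e^{-u}.$$

Let the oracle return the reference answer whenever it is valid, and the exact value otherwise. The algorithm then outputs $f_*$ except with probability $e^{-u}$.

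For a class $j$ in the last layer, (9) and the second bound of Lemma 10 give

$$\mathbb E\,P_j(f_*=j)\le\mathcal N\big(\mathcal B\cap\{f_*(x(g))=j\}\big)+4e^{-u/3}+2e^{-hu}.$$

The events on the right are disjoint, and the last layer has $q^{N-1}$ classes. Average over these classes and over the algorithm's randomness. The mean of $\mathbb E\,P_j(f=j)$ is at most

$$q^{1-N}+4e^{-u/3}+2e^{-hu}+e^{-u}\le\frac1{2u}=\frac1{\log s}.$$

Some class in the last layer therefore satisfies the stated bound. ∎
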